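# NEAR-LINEAR FORMULATIONS OF THE MIXING SET WITH FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixing set with flows is defined by

$$s+x_t\ge b_t,\quad x_t\le y_t\quad(1\le t\le n),\qquad s\in\mathbb R_+,\ x\in\mathbb R^n_+,\ y\in\mathbb Z^n_+ .$$

Its convex hull is known to have an extended formulation with $O(n^2)$ inequalities, assembled from $n+1$ mixing sets. We show that $O(n\log n\log\log n)$ inequalities suffice for every real right-hand side, and that $\Omega(n\log n)$ are necessary for some rational right-hand sides. When the $b_t$ have pairwise distinct integer parts, the worst-case size is $\Theta(n\log n)$.

**Key words.** mixed integer programming, mixing, extended formulations, nonnegative rank

**AMS subject classifications.** 90C11, 90C57, 15A23

## 1. Introduction

We prove nearly matching bounds on the worst-case size of an extended formulation for the convex hull of the *mixing set with flows* $X^{FM}$:

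$$s+x_t\ge b_t,\quad x_t\le y_t\qquad (1\le t\le n), \tag{1.1}$$

$$s\in\mathbb R_+,\quad x\in\mathbb R^n_+,\quad y\in\mathbb Z^n_+, \tag{1.2}$$

where $0\le b_1\le\dots\le b_n$ are real numbers. An *extended formulation* of a polyhedron $R$ is a linear system whose solution set projects onto $R$. Its *size* is its number of inequalities, and $\operatorname{xc}(R)$ is the least possible size.

The set was introduced by Conforti, Di Summa and Wolsey [6]. It models two-period stochastic lot-sizing with constant capacities: the amount $s$ is produced in advance, and in scenario $t$ the demand $b_t$ is met by producing a further amount $x_t$ in $y_t$ unit batches.

Two close relatives have formulations of size $O(n)$. One is the mixing set $\{(s,y)\in\mathbb R_+\times\mathbb Z^n_+: s+y_t\ge b_t,\ 1\le t\le n\}$ of Günlük and Pochet [10]; see [14]. The other is obtained from $X^{FM}$ by dropping $x\ge0$ [6, Proposition 3.7]. With $x\ge 0$, the description in [6] passes through the *intersection set* $X^{INT}$:

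$$\sigma_k+y_t\ge b_t-b_k\quad(0\le k<t\le n),\qquad \sigma\in\mathbb R^{n+1}_+,\ y\in\mathbb Z^n_+,$$

where $b_0=0$. This is an intersection of $n+1$ mixing sets, and formulating them one at a time gives size $O(n^2)$ [6, Observation 3]. Later work treats more general sets [5, 7, 8], but we know of no subquadratic formulation of $\operatorname{conv}(X^{FM})$ in the literature, and of no superlinear lower bound.

The right-hand sides of these $n+1$ mixing sets are shifts of one vector. We ask whether each set must be paid for separately, or whether nonnegative flows can be added at no cost. Neither is the case.

* For every real $b$, $\operatorname{xc}(\operatorname{conv}(X^{FM}))=O(n\log n\log\log n)$. If the $b_t$ have distinct integer parts, it is $O(n\log n)$ (Theorem 3.6). The constants do not depend on $b$.
* For some rational $b$ with distinct integer parts and polynomial encoding length, $\operatorname{xc}(\operatorname{conv}(X^{FM}))=\Omega(n\log n)$ (Theorem 4.3).

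Several ideas come from elsewhere. Letting distant blocks of a slack matrix share their factors is an idea of Shitov [15] and of Kwan, Sauermann and Zhao [13]. Our repeated halving is modeled on merging networks [1], which are related to Goemans' formulation of the permutahedron [9]. The lower bound compares orders of magnitude of slacks, in the spirit of the tropical bounds in [16].

In §2 we factor an auxiliary matrix that does not depend on $b$. This is used in §3 to prove the upper bounds, which extend to $X^{INT}$ and to the stochastic lot-sizing model with bounds on the numbers of batches. The lower bound is in §4, and §5 lists open questions.

**Notation.** We write $\alpha^+=\max\{\alpha,0\}$ and $\alpha^-=(-\alpha)^+$. The symbol $[\,\cdot\,]$ is 1 if the enclosed condition holds. Otherwise it is 0, as is any term that it multiplies. Logarithms are to base 2, and $|J|$ is the length of an interval $J$.

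## 2. Some nonnegative factorizations

The *nonnegative rank* $\operatorname{rk}_+(S)$ of a nonnegative matrix $S$ is the least number of nonnegative vectors, called *generators*, such that every column of $S$ is a nonnegative combination of them. It is subadditive under sums and under partitions of the rows or columns, and submultiplicative under entrywise products. It does not increase if the rows are replaced by nonnegative combinations of rows.

We use the following form of Yannakakis' theorem [17]; see also [3].

**LEMMA 2.1.** *Let $V$ be a finite nonempty set of points, let $\ell_1,\dots,\ell_m$ be affine functions that are nonnegative on $V$, and let $S=(\ell_j(v))_{v,j}$.*

1. *There is a polyhedron $R$ with $V\subseteq R\subseteq\{z:\ell_j(z)\ge0\text{ for all }j\}$ and $\operatorname{xc}(R)\le\operatorname{rk}_+(S)$.*
2. *Every polyhedron $R$ satisfying these two inclusions has $\operatorname{xc}(R)\ge\operatorname{rk}_+(S)-1$.*

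*Proof.* Write $S=GH$ with $G,H\ge0$ and inner dimension $\operatorname{rk}_+(S)$. For 1, take the set of $z$ such that $(\ell_j(z))_j=\pi H$ for some $\pi\ge0$. For 2, Farkas' lemma expresses each $\ell_j$, on the solutions of an extended formulation of $R$, as a nonnegative combination of its slacks and the constant 1. Evaluate these expressions at lifts of the points of $V$. □

Let $g(u,v)=u^+$ if $v>0$, and $g(u,v)=u^-$ if $v\le0$. Then

$$g(u,v)=u^-+v^++[v>0]\,(u-v)=u^++v^-+[v\le0]\,(v-u), \tag{2.1}$$

$$g(u,v)=|u|\quad\text{if } |u|>|u-v|. \tag{2.2}$$

Let $M_q$ be the matrix with rows $(a,i)$ and columns $(c,j)$ in $\{0,\dots,q-1\}^2$ and entries $g(a-c,\,i-j)$.

**LEMMA 2.2.** $\operatorname{rk}_+(M_q)=O(q\log q)$.

*Proof.* We may assume that $q$ is a power of 2. Put $u=a-c$, $v=i-j$, $e=a-i+q$ and $e'=c-j+q$. Then $0<e,e'<2q$ and $u-v=e-e'$.

For $B=1,2,4,\dots,2q$, call a row and a column *$B$-close* if $\lfloor e/B\rfloor=\lfloor e'/B\rfloor$. This implies $|u-v|<B$. Let $\nu$ be the multiple of $8B$ with $-4B\le u-\nu<4B$. Define a matrix $V_B$ whose entry is $g(u-\nu,v-\nu)$ for $B$-close pairs and 0 otherwise.

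We have $V_{2q}=M_q$. A column of $V_1$ is determined by $e'$ and $c\bmod 8$, so $\operatorname{rk}_+(V_1)\le16q$. It therefore suffices to show that each $V_{2B}-V_B$ is nonnegative and has nonnegative rank $O(q)$.

Partition the rows according to $\lfloor e/B\rfloor$ and $\lfloor a/B\rfloor\bmod16$, and the columns according to $\lfloor e'/B\rfloor$ and $\lfloor c/B\rfloor\bmod 16$. Only $O(q/B)$ of the resulting blocks consist of $2B$-close pairs, and the others are zero. Fix one of the former.

The formulas for $V_B$ and $V_{2B}$ are unchanged if the same multiple of $16B$ is added to $a$ and $i$, or to $c$ and $j$. After such translations we may assume that on the block $c$ takes at most $B$ values, $j$ takes at most $2B$ values, and

$$|u-hB|<B\quad\text{for a fixed } h\in\{-6,\dots,9\}.$$

On the block, a nonnegative function of $u$ then has nonnegative rank at most $B$, and a nonnegative function of $v$ has nonnegative rank at most $2B$. A nonnegative affine function of $u-v=e-e'$ is the sum of a nonnegative row term and a nonnegative column term, so it has nonnegative rank at most 2. Hence the block has nonnegative rank at most $7B$, provided that its entries have the form

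$$\alpha(u)+\beta(v)+\gamma(v)\,\ell(u-v), \tag{2.3}$$

with $\ell$ affine and all four functions nonnegative on the block. We now verify this form. Let $\|u\|_T$ be the distance from $u$ to $T\mathbb Z$.

*Case 1: the pairs are not $B$-close.* The entries are those of $V_{2B}$. If $|h|\ge3$, then $\|u\|_{16B}>2B$, and the entry is $\|u\|_{16B}$ by (2.2). If $|h|\le2$, the entry is $g(u,v)$. As $u-v$ has constant sign on the block, one of the two expressions in (2.1) has the form (2.3).

*Case 2: the pairs are $B$-close.* If $|h|\le1$, the entry is 0. If $2\le|h|\le6$, it is $\|u\|_{16B}-\|u\|_{8B}\ge0$ by (2.2). If $h\in\{7,8,9\}$, put $u'=u-8B$ and $v'=v-8B$, so that $|u'|<2B$ and $|v'|<3B$. The entry is $8B-|u'|-g(u',v')$, which by (2.1) equals

$$\big(4B-|u'|-(u')^-\big)+\big(4B-(v')^+-B\,[v'>0]\big)+[v'>0]\,\big(B-(u-v)\big).$$

This has the form (2.3). □

## 3. An upper bound for $X^{FM}$

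The construction has four steps.

(i) We give a formulation with $O(n)$ variables in which a single family of inequalities has quadratic size.

(ii) We put the slack matrix of this family in a normal form.

(iii) We distribute its columns among groups of small total weight.

(iv) We factor the matrix, using one copy of Lemma 2.2 for each group.

Throughout this section, $\kappa$ is the largest number of distinct values $b_t$ with the same integer part.

### 3.1. A formulation with $O(n)$ variables

Let $\Lambda=\{0,b_1,\dots,b_n\}+\mathbb Z$. Let $\Phi$ be the set of nonincreasing functions $\phi:\mathbb R\to\mathbb R$ that satisfy $\phi(z+1)=\phi(z)-1$ and are constant on $(z',z'']$ whenever $z'<z''$ are consecutive points of $\Lambda$. We use the values on $\Lambda\cap(0,1]$ as coordinates. Then $\Phi$ is a polyhedron with at most $n+1$ variables and inequalities, and the values and integrals of $\phi$ are affine functions of these variables. They are essentially the auxiliary variables of [5, 14].

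For $r\in\Lambda$ put $\phi_r(z)=\lfloor r-z\rfloor+1$. These are exactly the integer-valued members of $\Phi$. Indeed, if $\phi\in\Phi$ is integer-valued and $r$ is the largest point with $\phi(r)\ge1$, then $\phi=0$ on $(r,r+1]$, so $\phi=\phi_r$. For every real $b$,

$$\phi_r(b)=1-\lceil b-r\rceil,\qquad \int_b^{b+1}\phi_r=r-b,\qquad\int_b^{b+1}\phi_r^-=(b-r)^+. \tag{3.1}$$

Consider the following system in $(s,x,y,\phi,\xi)$:

$$\phi\in\Phi,\qquad\phi(0)\ge1,\qquad s\ge\int_0^1\phi, \tag{3.2}$$

$$y_t+\phi(b_t)\ge1,\qquad\xi_t\le x_t\le y_t\qquad(1\le t\le n), \tag{3.3}$$

$$\xi_t+\int_c^{b_t+1}\phi\ge0\qquad(1\le t\le n,\ c\in\Lambda\cap[b_t,b_t+1]). \tag{3.4}$$

For nonincreasing $\phi$, the inequalities (3.4) say that $\xi_t\ge\int_{b_t}^{b_t+1}\phi^-$ for all $t$. Thus they hold at the points

$$v(r)=\big(\phi_r,\ (b_1-r)^+,\dots,(b_n-r)^+\big),\qquad r\in\Lambda\cap[0,b_n].$$

**PROPOSITION 3.1.** *Let $R$ be a polyhedron that contains all the points $v(r)$ and for which (3.4) is valid. Then (3.2), (3.3) and $(\phi,\xi)\in R$ define a polyhedron whose projection is $\operatorname{conv}(X^{FM})$.*

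*Proof.* Let $(s,x,y)\in X^{FM}$ and $\bar s=\min\{s,b_n\}$. Let $r'\le\bar s\le r''$ be the nearest points of $\Lambda$ on either side. Take the convex combination $(\phi,\xi)$ of $v(r')$ and $v(r'')$ with $\int_0^1\phi=\bar s$. It lies in $R$ and satisfies (3.2). No $b_t$ lies strictly between $r'$ and $r''$, so $\xi_t=(b_t-\bar s)^+\le x_t$. The number $b_t-y_t$ belongs to $\Lambda$ and is at most $\bar s$, hence at most $r'$. Now (3.1) gives $y_t+\phi(b_t)\ge1$.

Conversely, take any solution. We round it with a common random threshold, as in [2]. Let $\zeta$ be uniform on $[0,1)$. Then $\lfloor\phi+\zeta\rfloor=\phi_{r(\zeta)}$ for some $r(\zeta)\in\Lambda$ with $r(\zeta)\ge0$. Put $y_t(\zeta)=\lceil y_t-\zeta\rceil$. From $y_t\ge\xi_t\ge0$, (3.1) and (3.3) we get

$$y_t(\zeta)\ge(b_t-r(\zeta))^+ .$$

For every real $\alpha$ we have $\mathbb E\lfloor\alpha+\zeta\rfloor=\mathbb E\lceil\alpha-\zeta\rceil=\alpha$ and $\mathbb E\big(\lfloor\alpha+\zeta\rfloor^-\big)=\alpha^-$. Hence $\mathbb E\,r(\zeta)=\int_0^1\phi\le s$ and

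$$\mathbb E\,(b_t-r(\zeta))^+=\int_{b_t}^{b_t+1}\phi^-\le x_t\le y_t=\mathbb E\,y_t(\zeta).$$

So some fixed convex combination $x_t(\zeta)$ of $(b_t-r(\zeta))^+$ and $y_t(\zeta)$ has mean $x_t$. The random point $\big(r(\zeta)+s-\int_0^1\phi,\ x(\zeta),\ y(\zeta)\big)$ takes finitely many values, all in $X^{FM}$, and has mean $(s,x,y)$. □

### 3.2. The slack matrix

With $b=b_t$, the slack of $v(r)$ in (3.4) is

$$S(r;b,c)=(b-r)^++\int_c^{b+1}\phi_r=(r-b)^+-\int_b^c\phi_r. \tag{3.5}$$

By Lemma 2.1 and Proposition 3.1,

$$\operatorname{xc}(\operatorname{conv}(X^{FM}))\le\operatorname{rk}_+(S)+O(n). \tag{3.6}$$

Put $\theta=c-b$. At most $2n$ columns have $\theta\in\{0,1\}$, and we take these as generators. The entry (3.5) is invariant under a common translation of $r,b,c$. It also satisfies $S(-r;-b,1-c)=S(r;b,c)$, because $\phi_{-r}(1-z)=-\phi_r(z)$ for almost all $z$. This reflection replaces $\theta$ by $1-\theta$.

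Separate the columns with $\theta>1/2$ from the others and reflect them. Split each of the two parts according to $\lfloor4b\rfloor\bmod64$, and translate each class by a suitable multiple of $1/4$. We obtain at most 128 submatrices, each of the following form.

* There is a set $F\subseteq[0,1)$ with $|F|\le n+1$, and each row is $r=m+d$ with $m\in\mathbb Z$ and $d\in F$.
* There are a set $K\subseteq16\mathbb Z$ and nonempty sets $B_k\subseteq F\cap[0,1/4)$, $k\in K$, with $\sum_k|B_k|\le n$ and $|B_k|\le2\kappa$.
* Each column is $(b,c)=(k+\beta,k+\gamma)$ with $k\in K$, $\beta\in B_k$, $\gamma\in F$ and $0<\theta=\gamma-\beta\le1/2$.

Fix one such submatrix. We regard expressions in $m$ and $d$ as vectors indexed by its rows. Put $\delta=m-k$ and $P(\alpha)=(d-\alpha)^+$. Since $\phi_r(k+z)=\delta+[z\le d]$ for $0\le z<1$, the column $(k,\beta,\gamma)$ is

$$S=(\delta+d-\beta)^+-\delta\theta-P(\beta)+P(\gamma). \tag{3.7}$$

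**LEMMA 3.2.** *The rows with $m\notin K$ form a matrix of nonnegative rank $O(n)$.*

*Proof.* As $\lceil r-b\rceil=\delta+[d>\beta]$, we can write (3.7) as

$$\big((r-b)^+-\lceil r-b\rceil\theta\big)+\big([d>\beta]\,\theta-P(\beta)+P(\gamma)\big).$$

The second term is nonnegative and depends on the row only through $d$, so it needs at most $|F|$ generators. Since $\delta\ne0$, either $r-b<0$ or $r-b>3/4$. The first term is therefore nonnegative at $\theta=0$ and at $\theta=1/2$. It is affine in $\theta$, so it needs two generators for each $b$. □

### 3.3. Grouping the columns

A *dyadic interval* is a set $[i\lambda,(i+1)\lambda)$ with $i\in\mathbb Z$ and $\lambda$ an integer power of 2. Any two are nested or disjoint. To a column $(k,\beta,\gamma)$ we assign the dyadic interval $J=J(\beta,\gamma)$ defined by

$$\beta\in J,\qquad |J|/2<\gamma-\beta\le|J|.$$

Note that $|J|\le1/2$. Let $\mathcal J$ be the family of all assigned intervals. The next lemma is a one-dimensional version of the counting behind well-separated pair decompositions [4].

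**LEMMA 3.3.** $|\mathcal J|\le8|F|$.

*Proof.* A dyadic interval both of whose halves meet $F$ is the smallest one containing some pair of consecutive points of $F$. So there are fewer than $|F|$ such intervals. Call a dyadic interval *spread* if at least two of its eighths meet $F$. In that case the interval itself, one of its halves or one of its quarters is of the preceding kind. Hence at most $3|F|$ intervals are spread.

Let $J=J(\beta,\gamma)$, and let $J'$ be the next dyadic interval of the same length. There are at most $6|F|$ choices of $J$ for which $J$ or $J'$ is spread. If neither is, then $\gamma\in J'$. The last point $\beta'$ of $F\cap J$ and the first point $\gamma'$ of $F\cap J'$ are then consecutive in $F$, and $|J|/4<\gamma'-\beta'\le|J|$. Each consecutive pair arises in this way from at most two intervals $J$. □

A *group* consists of a nonempty family $U\subseteq\mathcal J$, a set $C\subseteq K$, and one point $o_k\in B_k$ for each $k\in C$. Its *weight* is $|U|+|C|$. It *serves* the pair $(k,J)$ if $k\in C$, $J\in U$ and $o_k\in J$. A *cover* is a collection of groups that serves every $(k,J)\in K\times\mathcal J$ with $B_k\cap J\neq\emptyset$.

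**LEMMA 3.4.** *There is a cover of total weight $O(\kappa n)$, and there is a cover of total weight $O(n\log\log n)$.*

*Proof.* For the first, take $2\kappa$ groups with $U=\mathcal J$ and $C=K$, and let $o_k$ run through $B_k$.

For the second we classify intervals by subtree size, as in [12]. The *level* of $J\in\mathcal J$ is $\lfloor\log|\{J'\in\mathcal J:J'\subseteq J\}|\rfloor$. We write all levels in binary with $h=O(\log\log n)$ digits. Say that $\beta$ *leads* $(k,J)$ if $\beta=\min(B_k\cap J)$. If $\beta$ leads some pair $(k,J)$, let $\hat J(k,\beta)$ be the largest such $J$. Then $\beta$ leads $(k,J)$ for every $J\in\mathcal J$ with $\beta\in J\subseteq\hat J(k,\beta)$. We form two types of groups.

*Type 1.* Let $A$ be inclusion-maximal among the intervals of some level, and let $U$ consist of the intervals of that level contained in $A$. This family is a chain, because two disjoint members would force $A$ to have a higher level. Let $C$ consist of those $k$ with $\hat J(k,\beta)\in U$ for some $\beta$. Choose $o_k\in B_k$ in the smallest member of $U$ that meets $B_k$. These groups have total weight at most $|\mathcal J|+n$.

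*Type 2.* Let $\omega$ be a binary string of length less than $h$. Let $A$ be inclusion-maximal among the intervals whose level begins with $\omega0$, and let $U$ consist of all such intervals contained in $A$. Put $k$ in $C$ if $(k,A)$ has a leader $\beta$ and the level of $\hat J(k,\beta)$ begins with $\omega1$. In that case set $o_k=\beta$. For fixed $\omega$ the intervals $A$ are disjoint. Thus each interval and each pair $(k,\beta)$ is counted at most $h$ times, and the total weight is at most $h(|\mathcal J|+n)$.

Now let $\beta$ lead $(k,J)$, and put $\hat J=\hat J(k,\beta)$. If $J$ and $\hat J$ have the same level, they lie in the same group of type 1, which serves $(k,J)$. Otherwise let $\omega$ be the longest common prefix of their levels. Consider the group of type 2 for $\omega$ that contains $J$. Its interval $A$ has a lower level than $\hat J$, so $J\subseteq A\subseteq\hat J$. Hence $\beta$ leads $(k,A)$, and this group serves $(k,J)$. □

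### 3.4. The factorization

For $m=k$, the entry (3.7) is $P(\gamma)$ and has to be reproduced exactly. For the other $m\in K$ it is large enough to absorb errors of order $\theta$. The next proof uses this room.

**PROPOSITION 3.5.** *If there is a cover of total weight $\Sigma$, the rows with $m\in K$ form a matrix of nonnegative rank $O(n+\Sigma\log n)$.*

*Proof.* We first take as generators the indicator vectors of the values of $m$ and of the values of $d$. These $O(n)$ vectors generate every nonnegative function of $m$ and every nonnegative function of $d$.

*Generators for a group.* For $o\in[0,1/4)$ and a power of two $\lambda\le1/2$, put $w(o,\lambda)=\lambda\lfloor o/\lambda\rfloor+2\lambda$. This number depends only on the dyadic interval of length $\lambda$ containing $o$, and

$$o+\lambda<w(o,\lambda)\le\min\{o+2\lambda,\,1\}. \tag{3.8}$$

Fix a group. Let $\lambda_1<\dots<\lambda_p$ be the lengths occurring in $U$, and let $\rho:C\to\{0,\dots,|C|-1\}$ be increasing. For $m\in C$ put

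$$w_{m,0}=o_m,\qquad w_{m,i}=w(o_m,\lambda_i)\quad(1\le i\le p),\qquad w_{m,p+1}=1.$$

This sequence is nondecreasing by (3.8).

Let $q=|U|+|C|+2$. To each row $m+d$ we associate a nonnegative combination of rows of $M_q$. It is zero if $m\notin C$. If $m\in C$, then for $1\le i\le p+1$:

* row $(\rho(m)+1,i)$ has as coefficient the length of the part of $[w_{m,i-1},w_{m,i}]$ to the left of $d$;
* row $(\rho(m),i)$ has as coefficient the length of the remaining part.

For $k\in C$ and $1\le j\le p$, let $T_{k,j}$ be column $(\rho(k),j)$ of the resulting matrix. By Lemma 2.2, $O(q\log q)$ generators suffice for all the vectors $T_{k,j}$.

For $k'\in K$ put $Q_{k',j}=[k'\in C]\,\big(P(o_{k'})-P(w_{k',j})\big)$. This is nondecreasing in $j$ and lies in $[0,2\lambda_j]$. For $m\in C$ put $\Delta=\rho(m)-\rho(k)$. If $\Delta\ge0$, only the indices $i>j$ contribute to $T_{k,j}$, and they give $\Delta(1-w_{m,j})+P(w_{m,j})$. If $\Delta<0$, only the indices $i\le j$ contribute, and they give $|\Delta|(w_{m,j}-o_m)-Q_{m,j}$. Thus

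$$T_{k,j}=\eta+[m\in C,\ m\ge k]\,P(o_m)-Q_{m,j}, \tag{3.9}$$

where $\eta$ depends on the row only through $m$. Since $K\subseteq16\mathbb Z$, we have $|\Delta|\le|\delta|/16$, so

$$0\le\eta\le\delta^+/16+\lambda_j\delta^-/8. \tag{3.10}$$

*Decomposing a column.* Take a column $(k,\beta,\gamma)$, put $J=J(\beta,\gamma)$, and choose a group that serves $(k,J)$. Let $|J|=\lambda_j=\lambda$. Formula (3.7) can be written as

$$S=\delta^-\theta+\delta^+(1-\theta)+[m>k]\,(d-\beta)-[m\ne k]\,P(\beta)+P(\gamma).$$

Together with (3.9), this gives

$$S=T_{k,j}+\big(P(\gamma)-P(w_{k,j})\big)+[m>k]\,\big(d-[m\in C]\,P(o_m)\big)+E+Z_1+Z_2, \tag{3.11}$$

where

$$E=\delta^-\theta+\delta^+(1-\theta)-[m>k]\,\beta-\eta,$$

$$Z_1=[m\ne k]\,\big(P(o_k)-P(\beta)\big),\qquad Z_2=Q_{m,j}-Q_{k,j}.$$

Since $o_k,\beta\in J$, we have $w_{k,j}=w(\beta,\lambda)>\gamma$. So the second term of (3.11) is a nonnegative function of $d$. The third term is nonnegative and is determined by the group and $k$, and we add it as a generator.

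The vector $E$ is a function of $m$ that vanishes at $m=k$. For $m\neq k$ we use (3.10), $|\delta|\ge16$ and $\lambda/2<\theta\le\lambda\le1/2$. They give $E\ge16(\lambda/2-\lambda/8)=6\lambda$ if $m<k$, and $E\ge16(1/2-1/16)-1/4>6\lambda$ if $m>k$. Hence

$$E\ge6\lambda\,[m\ne k]. \tag{3.12}$$

*The terms $Z_1$ and $Z_2$.* We write these as sums of vectors $\pm z$, each with a bound $|z|\le\bar z$, where $\bar z$ is a function of $m$.

For consecutive points $\beta'<\beta''$ of $B_k$, take

$$z=[m\ne k]\,\big(P(\beta')-P(\beta'')\big),\qquad\bar z=[m\ne k]\,(\beta''-\beta').$$

There are at most $n$ such pairs $(z,\bar z)$ over all $k$. Up to sign, $Z_1$ is the sum of the vectors $z$ for the gaps between $o_k$ and $\beta$. Their bounds add up to at most $\lambda\,[m\ne k]$.

Next let $J_1\subset\dots\subset J_l=J$ be the members of $U$ that contain $o_k$ and are contained in $J$, and let $|J_a|=\lambda_{j_a}$. Then $Z_2=z_1+\dots+z_l$, where

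$$z_1=Q_{m,j_1}-Q_{k,j_1},\qquad z_a=(Q_{m,j_a}-Q_{m,j_{a-1}})-(Q_{k,j_a}-Q_{k,j_{a-1}})\quad(a\ge2).$$

The vector $z_1$ and its bound $\bar z_1=2|J_1|\,[m\ne k]$ are determined by the group and $k$.

For $a\ge2$, the interval $J_a$ is the smallest member of $U$ that properly contains $J_{a-1}$. Moreover, the difference $Q_{k',j_a}-Q_{k',j_{a-1}}=P(w_{k',j_{a-1}})-P(w_{k',j_a})$ is the same for all $k'\in C$ with $o_{k'}\in J_{a-1}$. So $z_a$ is determined by the group and $J_{a-1}$, and so is the bound

$$\bar z_a=2|J_a|\,\big(1-[m\in C,\ o_m\in J_{a-1}]\big).$$

Thus a group gives rise to at most $|C|+|U|$ pairs $(z_a,\bar z_a)$. The lengths $|J_a|$ are distinct powers of two, so $\sum_a\bar z_a\le4\lambda\,[m\ne k]$.

Add all the nonnegative vectors $\bar z\pm z$ as generators. Summing over the terms used for $Z_1$ and $Z_2$, we have

$$E+Z_1+Z_2=\Big(E-\sum\bar z\Big)+\sum(\bar z\pm z).$$

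The first term is a nonnegative function of $m$, by (3.12) and $\sum\bar z\le5\lambda\,[m\ne k]$. Hence every column is generated.

We have used $O(n)$ generators, plus $O(q\log q)$ for each group of weight $q-2$. As $q=O(n)$ by Lemma 3.3, the bound follows. □

**THEOREM 3.6.** *For all real $0\le b_1\le\dots\le b_n$,*

$$\operatorname{xc}(\operatorname{conv}(X^{FM}))=O\big(n\log n\cdot\min\{\kappa,\log\log n\}\big),$$

*with an absolute constant. In particular, the bound is $O(n\log n)$ if the $b_t$ have distinct integer parts.*

*Proof.* Apply Lemmas 3.2 and 3.4 and Proposition 3.5 to each of the at most 128 submatrices of §3.2, and use (3.6). □

**OBSERVATION 1.** *The number of variables satisfies the same bound, and so does the number of equations once redundant ones are deleted. For rational $b$ the formulation can be written down in polynomial time.* Indeed, the system in Lemma 2.1 involves only the coefficients that express the columns in terms of the generators, and the proofs above give these explicitly.

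### 3.5. Two related sets

Let $W$ be defined by $p$ inequalities of the forms $\pm y_t\le\alpha$ and $y_t-y_{t'}\le\alpha$, with integer right-hand sides. Such constraints are considered in [6, §3.3]. They include the limits on the numbers of batches in the stochastic lot-sizing model.

**COROLLARY 3.7.** *For every real $b$, $\operatorname{xc}(\operatorname{conv}(X^{FM}\cap W))=O(n\log n\log\log n)+p$.*

*Proof.* Add the $p$ inequalities to the formulation. If $y$ satisfies them, so does every vector $y(\zeta)$ in the proof of Proposition 3.1. □

**PROPOSITION 3.8.** *For the same $b$, $\operatorname{xc}(\operatorname{conv}(X^{INT}))$ and $\operatorname{xc}(\operatorname{conv}(X^{FM}))$ differ by at most $2n$.*

*Proof.* Use the coordinates $\sigma_0=s$ and $\sigma_t=s+x_t-b_t$. By [6, Theorems 3.3 and 3.4], $\operatorname{conv}(X^{FM})$ is obtained from $\operatorname{conv}(X^{INT})$ by adding the $2n$ inequalities $0\le\sigma_t-\sigma_0+b_t\le y_t$.

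Conversely, given $y\in\mathbb Z^n_+$, put $s=\max_t(b_t-y_t)^+$ and $x_t=(b_t-s)^+$. This point of $X^{FM}$ has $\sigma_k=(s-b_k)^+$, which is the least value that $X^{INT}$ allows for this $y$. So $\operatorname{conv}(X^{INT})$ is the sum of $\operatorname{conv}(X^{FM})$ and the cone $\{(\sigma,0):\sigma\ge0\}$. This costs $n+1$ further inequalities. □

Thus Theorem 3.6, and the $\Omega(n\log n)$ bound of the next section, also hold for $X^{INT}$.

## 4. A lower bound for $X^{FM}$

Let $n\ge4$, $q=\lfloor n/2\rfloor$ and $\varepsilon=(4q^5)^{-2}$. Put $f_0=0$ and $f_j=\varepsilon^{q+1-j}$ for $1\le j\le q$. Define

$$b_{q+j}=q+j+f_j\quad(1\le j\le q),\qquad b_t=t\quad\text{for all other } t. \tag{4.1}$$

Then $\lfloor b_t\rfloor=t$, and each $b_t$ has encoding length $O(n\log n)$.

For $1\le k,j\le q$, the following mixing inequality [10] is valid for $X^{FM}$:

$$s+x_k-k\ \ge\ \sum_{h=1}^j(f_h-f_{h-1})(q+h-k+1-y_{q+h}). \tag{4.2}$$

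To see this directly, note that (3.2)–(3.4) imply $s+x_k-k\ge\int_k^{k+f_j}\phi$ and $\phi(k+f_h)\ge q+h-k+1-y_{q+h}$.

For $1\le a,i\le q$, consider the point of $X^{FM}$ with $s=a+f_i$, $x_t=(b_t-s)^+$ and $y_t=\lceil x_t\rceil$. It has $y_{q+h}=q+h-a+[h>i]$, so its slack in (4.2) is

$$D(a,i;k,j)=(a-k+f_i)^+-(a-k)f_j-\min\{f_i,f_j\}.$$

All entries of $D$ are at most $q$. Moreover,

$$D(k,i;k,j)=(f_i-f_j)^+,\qquad D(a,i;k,j)\le qf_j\quad\text{if }a<k. \tag{4.3}$$

Write $D$ as a sum of $p=\operatorname{rk}_+(D)\le q^2$ nonnegative rank-one matrices, which we call *terms*. Say that a term $\alpha(a,i)\,\alpha'(k,j)$ *carries* $(k,i,j)$ if

$$\alpha(k,i)\,\alpha'(k,j)\ge f_i/(2q^2).$$

For a given term and a given $k$, let $A_k$ be the set of indices $i$, and $A'_k$ the set of indices $j$, that occur in the triples $(k,i,j)$ it carries. The term is positive at $(k,i;k,j)$ for all $i\in A_k$ and $j\in A'_k$. By (4.3), every element of $A'_k$ is therefore smaller than every element of $A_k$.

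**CLAIM 4.1.** *For each $k$, the sum of $|A_k|+|A'_k|$ over all terms is at least $q\log q$.*

*Proof.* If $j<i$, then $D(k,i;k,j)\ge f_i/2$, so some term carries $(k,i,j)$. The claim is now Hansel's lemma [11], whose proof we recall. For each term independently, choose one of $A_k$ and $A'_k$ uniformly at random and delete its elements from $\{1,\dots,q\}$. At most one element survives. If $i$ lies in $A_k\cup A'_k$ for $n_i$ terms, it survives with probability $2^{-n_i}$. Hence $\sum_i2^{-n_i}\le1$, and convexity gives $\sum_in_i\ge q\log q$. □

**CLAIM 4.2.** *For each term, $\sum_{k}(|A_k|+|A'_k|)\le4q$.*

*Proof.* Let $k_1<\dots<k_m$ be the indices with $A_k\ne\emptyset$. We may assume that $m\ge1$. Put $i_l=\max A_{k_l}$ and $j_l=\min A'_{k_l}$. Then

$$|A_{k_l}|+|A'_{k_l}|\le i_l-j_l+1\le4\big(i_l-j_l-\tfrac12\big). \tag{4.4}$$

The term carries $(k_l,i_l,j)$ for some $j$ and $(k_l,i,j_l)$ for some $i$. Multiply the two corresponding inequalities, and divide by $\alpha(k_l,i)\alpha'(k_l,j)$, which is positive and at most $f_i$. This gives

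$$\alpha(k_l,i_l)\,\alpha'(k_l,j_l)\ge f_{i_l}/(4q^4).$$

Now multiply over $l$ and regroup the factors cyclically. Since the term is at most $D$ entrywise, (4.3) yields

$$\prod_{l=1}^m\frac{f_{i_l}}{4q^4}\ \le\ \alpha(k_m,i_m)\,\alpha'(k_1,j_1)\prod_{l=2}^m\alpha(k_{l-1},i_{l-1})\,\alpha'(k_l,j_l)\ \le\ q^m\prod_{l=2}^mf_{j_l}.$$

Consequently

$$\prod_{l=1}^m\frac{f_{i_l}}{4q^5f_{j_l}}\le\frac1{f_{j_1}}\le\varepsilon^{-q}.$$

The $l$th factor on the left is $\varepsilon^{-(i_l-j_l-1/2)}$. So $\sum_l(i_l-j_l-\frac12)\le q$, and the claim follows from (4.4). □

**THEOREM 4.3.** *For the vector $b$ in (4.1) and $q=\lfloor n/2\rfloor$,*

$$\operatorname{xc}(\operatorname{conv}(X^{FM}))\ge\tfrac14\,q\log q-1.$$

*Proof.* Sum $|A_k|+|A'_k|$ over all terms and all $k$. Claims 4.1 and 4.2 give $q^2\log q\le4qp$. Now apply part 2 of Lemma 2.1. □

Combining Theorems 3.6 and 4.3, we obtain the following.

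**COROLLARY 4.4.** *The maximum of $\operatorname{xc}(\operatorname{conv}(X^{FM}))$ over all $b$ with pairwise distinct integer parts is $\Theta(n\log n)$.*

## 5. Concluding remarks

For general $b$ a factor $\log\log n$ remains between the two bounds. It enters only in Lemma 3.4, because a group admits just one point $o_k$ for each integer part $k$. We do not know whether $O(n\log n)$ inequalities always suffice.

The lower bound uses fractional parts of many different orders of magnitude. It leaves open whether linear size is possible when the $b_t$ have a common denominator bounded by a polynomial in $n$.

Finally, our bounds concern the numbers of variables and constraints. The constants are large and the equations may be dense, so we make no claim about computational performance. It would be interesting to find a formulation that also has a near-linear number of nonzero coefficients.
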